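# A Sharp Water-Filling Heuristic for Approximating a Matrix by Dictionary Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search for $k$ dictionary columns that approximate a target matrix brackets the best attainable error between two eigenvalue bounds, $l$ and $u$. We ask where between them the error lies. Suppose that every vector can be approximated by a single dictionary column with relative squared error at most $q$. We prove that every matrix can then be approximated by $k$ columns with error at most $w$, a reverse water-filling of its eigenvalues. The bound is sharp for every $k$, $q$ and spectrum, and a search guided by $w$ attains it without backtracking. For Gaussian dictionaries in a wide range of sizes, $w$ is asymptotically the optimal error for every target. We also determine the exact worst-case loss of greedy selection on these dictionaries, which is unbounded as $q\to0$, and the weight at which weighted search stops backtracking.

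## 1 Introduction

Let $Y\ne0$ be an $m\times N$ target matrix, and let $X=(x_1\dots x_n)$ be an $m\times n$ dictionary with unit columns. The error of a selection $S$ of dictionary columns is

$$E(S)=\min_A\|Y-SA\|_F^2. \tag{1}$$

We write $e^*$ for the smallest error of a selection of $k\le n$ columns.

Wan and Schweitzer (2021) minimize (1) by best-first search. They bound the error $d$ of the best completion of a partial selection by $l\le d\le u$, and order the search by $l$, by $u$, or by $l+\gamma u$. Neither bound uses any information about the columns that remain available. We ask what should replace them when we know how well the dictionary handles *one* vector with *one* column. This is measured by the covering constant

$$q(X)=\max_{\|v\|=1}\ \min_j\ \big(1-\langle x_j,v\rangle^2\big). \tag{2}$$

The case $N=1$ is well understood. Matching pursuit has error at most $q(X)^k\|Y\|_F^2$ (Mallat and Zhang 1993). Jeong and Kim (2009), the work closest to ours, showed that successive approximation in a good dictionary of exponential size is asymptotically optimal. Venkataramanan, Sarkar, and Tatikonda (2014) showed that a greedy encoder reaches the Gaussian distortion-rate function with random dictionaries of polynomial size.

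For general $N$ the standard fast algorithms are also greedy. They include vector greedy algorithms (Lutoborski and Temlyakov 2003), SOMP (Tropp, Gilbert, and Strauss 2006) and SOLS (see Maung and Schweitzer 2015). The usual argument, which serves the target column with the largest residual, gives the bound $(1-(1-q(X))/N)^k\|Y\|_F^2$. We are not aware of an earlier sharp bound. We show that, unlike the case $N=1$, these greedy algorithms cannot be relied on to attain the sharp one.

We borrow two ideas from source coding. The first is reverse water-filling and its integer version (Gersho and Gray 1992). The second is the mixing of a large and a small singular value in the geometric mean decomposition (Jiang, Hager, and Li 2005). Weng, Chen, and Vaidyanathan (2010) used that decomposition to obtain the optimal transform coding gain from identical quantizers, under a stochastic noise model. Here the error made by each column is adversarial, and it need not be small.

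### 1.1 The main contributions

- A sharp bound on $e^*$ in terms of $q(X)$ and the spectrum of $Y$, attained by solving $k$ single-column problems.
- An asymptotic formula for $e^*$ in Gaussian dictionaries, valid for every target, and a polynomial-time algorithm that attains it.
- The exact approximation ratio of greedy selection on these dictionaries.
- A threshold for the weight $\gamma$. Below it the search can expand $n^{\Omega(k)}$ nodes. At or above it the search can be suboptimal by a factor that is unbounded as $q\to0$.

## 2 The algorithm

We use the search procedure of Wan and Schweitzer (2021). Nodes are subsets of columns, and the children of a node are obtained by adding one column. The fringe initially holds the empty set. Each iteration removes a node with the smallest heuristic value $f$, with ties going to the larger subset. A node of size $k$ is returned. Any other node is *expanded*: those of its children that were not generated earlier enter the fringe.

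The choice $f=l$ is the *optimal variant*. The choice $f=u$ is the *greedy variant*, which coincides with SOLS. The choice $f=l+\gamma u$, with $\gamma\ge0$, is the *weighted variant*.

## 3 The heuristic functions

Append zero columns to $Y$ if needed, so that $N\ge k$. At a node $S$ let $P_S$ be the orthogonal projection onto its span, and put

$$r=k-|S|,\qquad Y_S=(I-P_S)Y,\qquad C_S=Y_S^TY_S.$$

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $C_S$. Then $u=\sum_j\lambda_j$ and $l=\sum_{j>r}\lambda_j$. With $\rho=\gamma/(1+\gamma)$, the weighted variant orders the nodes by

$$h_r(\lambda)=\frac{l+\gamma u}{1+\gamma}=\rho\sum_{j\le r}\lambda_j+\sum_{j>r}\lambda_j .$$

Fix $0<q<1$. An *$r$-allocation* is a vector $t\ge0$ with $\sum_jt_j=r$ and at most $r$ nonzero entries. Define

$$w_r(\lambda)=\min_t\sum_jq^{t_j}\lambda_j,\qquad g_r(\lambda)=\min_{t\text{ integer}}\sum_jq^{t_j}\lambda_j, \tag{3}$$

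where $t$ ranges over $r$-allocations. We write $w(S),g(S),h(S)$ for the values at a node, and $w,g$ for the values at the root. All three equal $E(S)$ when $r=0$.

Suppose $r\ge1$ and $\lambda_1>0$. By rearrangement, both minima in (3) are attained at nonincreasing $t$. The optimality conditions then give

$$w_r(\lambda)=l+\sum_{j\le r}\min(\lambda_j,\theta),\quad\text{where}\quad\prod_{j\le r:\ \lambda_j>\theta}\frac{\theta}{\lambda_j}=q^r. \tag{4}$$

The minimizer has $q^{t_j}\lambda_j=\theta$ for the indices in the product, and $t_j=0$ otherwise. Since $t_1\ge1\ge t_r$,

$$\lambda_r\le\theta/q\le\lambda_1. \tag{5}$$

As $q$ goes from 0 to 1, $w(S)$ goes from $l$ to $u$. Showing the dependence on $q$ in brackets, (3) also gives

$$w[q]\le w[q']\le(q'/q)^k\,w[q]\ \text{ for }q\le q',\qquad w[q]\ge q^k\|Y\|_F^2. \tag{6}$$

### 3.1 Variants of the search algorithm

**Theorem 1** ***(the water-filling variant)*** *If $q(X)\le q$ then $d\le w(S)$ at every node $S$. With $f=w(S)$ the algorithm expands exactly $k$ nodes and returns a selection with error at most $w$. For every $k$, $q$ and spectrum of $Y$, the supremum of $e^*$ over all instances with $q(X)\le q$ equals $w$.*

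In the *Gaussian setting* the columns of $X$ are independent normalized standard Gaussian vectors, $Y$ is an arbitrary deterministic target, and

$$m\to\infty,\qquad n\ge m^{1+c},\qquad k\ln n\le Rm,$$

for constants $c,R>0$. We put

$$L=\ln(n/m),\qquad q=e^{-2L/m}=(m/n)^{2/m},\qquad q_+=q\,e^{4\sqrt L/m}.$$

The *exponential setting* is the special case where $q$, $k$ and the spectrum of $Y^TY$ are fixed, and $n=\lceil mq^{-m/2}\rceil$. All statements about these settings hold with probability $1-o(1)$.

**Theorem 2** ***(the optimal error)*** *In the Gaussian setting $e^*=(1+o(1))w$, and the water-filling variant with parameter $q_+$ has error $(1+o(1))e^*$. Moreover, $e^*\ge(1-o(1))w$ for any dictionary of the same size, if the target is rotated uniformly at random.*

The loss of the greedy variant turns out to be Specht's ratio, known from the reverse arithmetic-geometric mean inequality:

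$$\Phi(q)=\max_{0\le y\le1}\frac{1-y+yq}{q^y}=\frac{(1-q)\,q^{-1/(1-q)}}{e\ln(1/q)}.$$

It tends to 1 as $q\to1$, and grows like $1/(eq\ln(1/q))$ as $q\to0$.

**Theorem 3** ***(the greedy variant)***

**a.** *If $q(X)\le q$ then the greedy error is at most $g$, and $g\le\Phi(q)w$.*

**b.** *In the exponential setting the greedy error is $g+o(1)$. The supremum of $g/w$ over all $k$ and all spectra is $\Phi(q)$.*

**c.** *In the Gaussian setting with $\ln n=o(m)$ the greedy error is $(1+o(1))e^*$.*

For example, take two orthonormal target columns and $k=3$ in the exponential setting. The greedy error tends to $q+q^2$, and the optimal error tends to $2q^{3/2}$.

**Theorem 4** ***(the weighted variant)***

**a.** *If $\rho\ge q(X)$ then the algorithm expands exactly $k$ nodes for every target.*

*In the exponential setting with fixed $\rho$:*

**b.** *If $\rho<q$ and $Y$ has $k$ orthonormal columns, then every subset of fewer than $k(q-\rho)/(1-\rho)$ columns is expanded.*

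**c.** *Let $\rho\ge q$ and $1\le b<k/2$. Let the spectrum consist of $b$ copies of $q^{-2}$ and $k-b$ ones. Then $e^*=kq^{1-2b/k}+o(1)$, while the returned error is at least*

$$b+(k-b)\,q^{(k-2b)/(k-b)}-o(1).$$

The threshold is therefore $\gamma=q/(1-q)$. Part b includes the optimal variant. In part c the limiting ratio of the two expressions exceeds 1, by the arithmetic-geometric mean inequality. When $b/k=1/(2\ln(1/q))$ it exceeds $1/(2eq\ln(1/q))$.

The deterministic statements are proved in Section 5, and the remaining ones in Section 6.

## 4 Efficient calculation

By (4), $w(S)$ needs only the trace and the top $r$ eigenvalues of $C_S$, which are already computed for $l$. In fact the children need not be evaluated at all. Figure 1 finds a suitable child by approximating a single vector.

> Start with $S=\emptyset$. For $r=k,k-1,\dots,1$:
>
> 1. If $Y_S=0$, complete $S$ arbitrarily and stop.
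> 2. Compute $\theta$ from (4), and the left singular vectors $a_j$ of $Y_S$.
> 3. If $r=1$ or $\lambda_r\le\theta$, set $v=a_1$. Otherwise set $v=\sqrt\tau\,a_1+\sqrt{1-\tau}\,a_r$, where $\tau\in[0,1]$ solves
> $$\frac{\tau}{\lambda_1-\theta}+\frac{1-\tau}{\lambda_r-\theta}=\frac1{\theta/q-\theta}. \tag{7}$$
> 4. Add to $S$ any column $x$ with $\langle x,v\rangle^2\ge1-q$.

Figure 1: Selection by $k$ single-column problems. Equation (7) is solvable by (5).

**Theorem 5** *If Step 4 always succeeds, and in particular if $q(X)\le q$, then Figure 1 returns a selection with error at most $w$.*

Thus $q(X)$ need not be known, and the dictionary need not be listed. For example, fix $\beta\ge1$ and implement Step 4 by rounding $\beta\sqrt m\,v$ to the nearest integer vector. The line through that vector is within distance $1/(2\beta)$ of $v$. So $k$ singular value decompositions and $k$ roundings produce an *integer* matrix $S$, with column norms at most $(\beta+\frac12)\sqrt m$, such that

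$$E(S)\le w\big[1/(4\beta^2)\big].$$

When $\theta\le\lambda_k$, the excess over the best rank-$k$ error is at most $k(\lambda_1\cdots\lambda_k)^{1/k}/(4\beta^2)$. This bound is deterministic and depends on a geometric mean. Saha, Srivastava, and Pilanci (2023) give bounds in expectation for the related problem in which $A$ is quantized as well.

## 5 Correctness

Adding a column $x$ outside the span of $S$ gives

$$C_{S\cup x}=C_S-zz^T,\qquad z=Y_S^T\hat x,\qquad \hat x=\frac{(I-P_S)x}{\|(I-P_S)x\|}.$$

For $x$ in the span we take $z=0$. We use three facts about symmetric matrices (Bhatia 1997, Chapter III), with eigenvalues in decreasing order.

- *Interlacing:* $\lambda_{j+1}(C)\le\lambda_j(C-zz^T)\le\lambda_j(C)$.
- *Lidskii's theorem:* $\lambda(A-B)$ majorizes $\lambda(A)-\lambda(B)$.
- *The trace inequality:* $\operatorname{tr}(MC)\ge\sum_j\lambda_{N+1-j}(M)\lambda_j(C)$.

By the trace inequality, $w_r(\lambda(C))\le\operatorname{tr}(MC)$ whenever $M$ has eigenvalues $q^{t_j}$ for an $r$-allocation $t$. Likewise, $h_r(\lambda(C))\le\operatorname{tr}(MC)$ whenever $r$ eigenvalues of $M$ equal $\rho$ and the others equal 1.

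Multiplying $Y$ on the right by an orthogonal matrix changes no error and no eigenvalue. When we consider one node we may therefore assume that $C_S$ is diagonal and that the columns of $Y_S$ are $\sqrt{\lambda_j}\,a_j$.

**Lemma 1** *Let $M$ be positive semidefinite, and let $v$ be a unit eigenvector of $Y_SMY_S^T$ with eigenvalue $\kappa>0$. If $\|x\|=1$ and $\langle x,v\rangle^2\ge1-\sigma>0$, then $x$ is outside the span of $S$ and*

$$\operatorname{tr}(MC_{S\cup x})\le\operatorname{tr}(MC_S)-(1-\sigma)\kappa.$$

**Proof:** The vector $v$ lies in the range of $Y_S$, so it is orthogonal to $S$. Hence $x$ is outside the span, and $\langle\hat x,v\rangle^2\ge\langle x,v\rangle^2$. The trace decreases by $\hat x^TY_SMY_S^T\hat x\ge\kappa\langle\hat x,v\rangle^2$. ■

The next lemma is the main step. Its conclusion holds whatever the component of $x$ orthogonal to $v$ may be.

**Lemma 2** *Let $r\ge1$ and $Y_S\neq0$, and let $v$ be as in Step 3 of Figure 1. If $\|x\|=1$ and $\langle x,v\rangle^2\ge1-q$, then $w(S\cup x)\le w(S)$.*

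**Proof:** Let $t$ be the minimizer described after (4). We construct a matrix $M$ with eigenvalues $q^{s_j}$, for an $(r-1)$-allocation $s$, such that

$$Y_SMY_S^Tv=\frac\theta q\,v,\qquad\operatorname{tr}(MC_S)=w(S)+\frac\theta q-\theta. \tag{8}$$

This suffices, because the trace inequality and Lemma 1 then give

$$w(S\cup x)\le\operatorname{tr}(MC_{S\cup x})\le w(S)+\frac\theta q-\theta-(1-q)\frac\theta q=w(S).$$

*Case 1: $r=1$ or $\lambda_r\le\theta$.* Obtain $s$ from $t$ by subtracting 1 from $t_1$. Then $s\ge0$, and $s_j=0$ for $j\ge r$. The matrix $M=\operatorname{diag}(q^{s_j})$ satisfies (8), since $q^{s_1}\lambda_1=\theta/q$.

*Case 2: $r\ge2$ and $\lambda_r>\theta$.* Put

$$D=\operatorname{diag}(\lambda_1,\lambda_r),\quad \xi=(\sqrt\tau,\sqrt{1-\tau})^T,\quad K=\theta I+(\theta/q-\theta)\xi\xi^T.$$

Let $M$ have the block $M_0=D^{-1/2}KD^{-1/2}$ on coordinates $1,r$, and the diagonal entries $q^{t_j}$ on the other coordinates.

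On the span of $a_1,a_r$ the matrix $Y_SMY_S^T$ acts as $K$, and $K\xi=(\theta/q)\xi$. The two coordinates contribute $\operatorname{tr}K=\theta+\theta/q$ to $\operatorname{tr}(MC_S)$, and $2\theta$ to $w(S)$. This proves (8).

It remains to find the eigenvalues of $M_0$. By (7),

$$\det(D-K)=\det(D-\theta I)\Big(1-(\theta/q-\theta)\,\xi^T(D-\theta I)^{-1}\xi\Big)=0.$$

So one eigenvalue is 1. The other is

$$\det M_0=\frac{\theta^2}{q\lambda_1\lambda_r}=q^{t_1+t_r-1}.$$

Take $s_1=t_1+t_r-1$, $s_r=0$, and $s_j=t_j$ otherwise. This is an $(r-1)$-allocation. ■

**Lemma 3** *Suppose that every node with $r\ge1$ has a child whose value of $f$ is no larger than its own. Then the algorithm expands exactly $k$ nodes, always moves to a best child, and returns a node with $f\le f(\emptyset)$.*

**Proof:** By induction, the node just picked is at least as large as every node in the fringe. Its children are therefore new, and larger than all those nodes. Its best child has the smallest value in the new fringe and wins ties against the older nodes. ■

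### 5.1 Proofs of the deterministic guarantees

Nodes with $Y_S=0$ need no attention, since all heuristics vanish on them and on their descendants.

**Proof of Theorem 5 and of the upper bounds in Theorem 1:** Repeated use of Lemma 2 leads from any node $S$ to a selection of size $k$ with error at most $w(S)$. Lemma 3 gives the claim about the search. ■

**Proof of Theorem 3a:** By Lemma 3 the greedy variant picks the child with the largest $\|z\|$. Lemma 1 with $M=I$ and $v=a_1$ gives

$$\|z\|^2\ge(1-q(X))\lambda_1. \tag{9}$$

By Lidskii's theorem the spectrum of this child majorizes $(\lambda_1-\|z\|^2,\lambda_2,\dots)$. The function $g_{r-1}$ is symmetric, concave and nondecreasing. Hence

$$g(S\cup x)\le g_{r-1}(\lambda_1-\|z\|^2,\lambda_2,\dots)\le g_{r-1}(q\lambda_1,\lambda_2,\dots)\le g(S).$$

For the last inequality, subtract 1 from the first entry of an optimal nonincreasing integer allocation. So the final error is at most $g$.

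Now write an optimal real allocation as $t=\lfloor t\rfloor+y$. The vector $y\in[0,1]^N$ has an integer sum, so it is a convex combination of 0/1 vectors with that sum. Averaging over the corresponding integer allocations gives

$$g\le\sum_j\lambda_jq^{\lfloor t_j\rfloor}(1-y_j+y_jq)\le\Phi(q)\,w.\qquad ■$$

**Proof of Theorem 4a:** Let $M$ be diagonal, with $\rho$ in positions $2,\dots,r$ and 1 elsewhere. Then $\operatorname{tr}(MC_S)=h(S)+(1-\rho)\lambda_1$. Whenever $q(X)<1$, Lemma 1 with $v=a_1$ gives a child with

$$h(S\cup x)\le h(S)+(q(X)-\rho)\lambda_1. \tag{10}$$

Now apply Lemma 3. ■

## 6 Bounds on sub-optimality

### 6.1 The optimal error

**Lemma 4** *In the Gaussian setting $q(X)\le q_+$.*

**Proof:** Put $\alpha=(m-1)/2$, $Z=L-\sqrt L$ and $\sigma=e^{-Z/\alpha}$. For a fixed unit vector $v$, the variable $1-\langle x_j,v\rangle^2$ has the distribution $\mathrm{Beta}(\alpha,\frac12)$. For large $m$ we have $B(\alpha,\frac12)\le2/\sqrt\alpha$. Substitute $e^{-y/\alpha}$ for the variable in the beta integral, and use $1-e^{-y/\alpha}\le y/\alpha$. This gives

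$$\Pr\big[1-\langle x_j,v\rangle^2\le\sigma\big]\ge\frac12\int_Z^\infty\frac{e^{-y}}{\sqrt y}\,dy\ge\frac{e^{-Z-1}}{2\sqrt L}.$$

So all $n$ columns fail with probability at most $\exp\big(-me^{\sqrt L}/(2e\sqrt L)\big)$. Since $L\ge c\ln m$, this is $\exp(-\omega(m\ln m))$.

The sphere has a $(\sqrt\sigma/m)$-net of size at most $(3m/\sqrt\sigma)^m$. This is $\exp(O(m\ln m))$, because $L\le Rm$. The distance to a union of lines is 1-Lipschitz, so a union bound over the net gives

$$q(X)\le\sigma(1+1/m)^2\le e^{-2(Z-1)/m}\le q_+.\qquad ■$$

For a matrix $V$ with orthonormal columns define $\Lambda(V,S)=\det\big(V^T(I-P_S)V\big)$.

**Lemma 5** *Let $m,n,k,q$ be as in the Gaussian setting, and let $X$ have any rotation-invariant distribution. Fix an integer $p$. There is a positive sequence $\delta=o(1)$ with the following property. For each $V$ with at most $p$ columns, with probability at least $1-ke^{-\sqrt m}$,*

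$$\Lambda(V,S)\ge e^{-\delta}q^{|S|}\quad\text{for all }|S|\le k.$$

**Proof:** Let $V$ have $p'\le p$ columns. For a uniformly random span of dimension $i$, $\Lambda$ is Wilks' statistic. It is distributed as a product of independent variables $\mathrm{Beta}\big(\frac{m-p'-j+1}2,\frac{p'}2\big)$, $j=1,\dots,i$ (Anderson 2003, Section 8.4). If the columns of $S$ are dependent there are merely fewer than $|S|$ factors.

Put $\epsilon=1/\ln m$ and $\eta=(1-\epsilon)(m-p-k)/2$. Consider one factor $\zeta$, with first parameter $\alpha$. Raising its second parameter to $p$ makes it stochastically smaller, so

$$\mathbb E\,\zeta^{-\eta}\le\prod_{j=0}^{p-1}\frac{\alpha+j}{\alpha+j-\eta}\le\epsilon^{-p}.$$

By Markov's inequality, some subset of size $i$ violates the claim with probability at most $(en/i)^i\,\epsilon^{-pi}\,(e^{-\delta}q^i)^\eta$. The logarithm of this bound is

$$(1-2\eta/m)\,iL+i\ln(em/i)+pi\ln\ln m-\delta\eta.$$

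We have $2\eta/m\to1$, $iL\le Rm$ and $i\le Rm/\ln m$. The first three terms are therefore $o(m)$, uniformly in $i$. If $\delta\to0$ slowly enough, the total is at most $-\sqrt m$. Now sum over $i$. ■

**Proof of Theorem 2:** We have $(q_+/q)^k\le e^{4R/\sqrt L}\to1$. By Lemma 4, the upper bound of Theorem 1, and (6), the water-filling variant has error at most $(1+o(1))w$.

Rotating the target is equivalent to rotating the dictionary. It therefore remains to prove $e^*\ge(1-o(1))w$ for every rotation-invariant $X$.

Fix $p$. Split the left singular vectors of $Y$ into consecutive blocks $V_0,V_1,\dots$ of $p$ columns, the last possibly shorter. Let $D_i$ be the diagonal matrix of the corresponding eigenvalues. For $|S|=k$ put $T_i=V_i^T(I-P_S)V_i$. Then

$$E(S)=\Big[\operatorname{tr}(D_0T_0)+\sum_{i\ge1}\operatorname{tr}D_i\Big]-\sum_{i\ge1}\operatorname{tr}\big(D_i(I-T_i)\big). \tag{11}$$

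Define $q_-$ by $q_-^k=e^{-\delta}q^k$. There are at most $m$ blocks, so Lemma 5 gives $\det T_i\ge q_-^k$ for all $i$ and $S$ simultaneously.

The eigenvalues of $T_0$ lie in $(0,1]$, and at most $k$ of them differ from 1. They can thus be written as $q_-^{t_j}$, where $t\ge0$ has at most $k$ nonzero entries and $\sum_j t_j\le k$. Increasing $t$ to a $k$-allocation only lowers the sum in (3). By the trace inequality and (6), the bracket in (11) is at least $w[q_-]\ge e^{-\delta}w$.

For $i\ge1$ we have

$$\operatorname{tr}(I-T_i)\le-\ln\det T_i\le2R+\delta,\qquad\|D_i\|_2\le\frac{\operatorname{tr}D_{i-1}}p.$$

The last sum in (11) is therefore at most $(2R+\delta)\|Y\|_F^2/p$. By (6), $\|Y\|_F^2\le e^{2R}w$. Hence

$$e^*/w\ge e^{-\delta}-(2R+\delta)e^{2R}/p.$$

Since $p$ is arbitrary, the theorem follows. ■

**Proof of sharpness in Theorem 1:** Use the exponential setting with a parameter $q_0<q$. For large $m$ it yields instances with $q(X)\le q$ and $e^*=w[q_0]+o(1)$. Let $q_0\to q$ and use (6). ■

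### 6.2 The greedy and weighted variants

In the exponential setting, take determinants on the range of $C_\emptyset$. If $V$ is an orthonormal basis of the range of $Y$, then $\det C_S=\Lambda(V,S)\det C_\emptyset$. Lemmas 4 and 5 give

$$q(X)\le q+o(1),\qquad\det C_S\ge(1-o(1))\,q^{|S|}\det C_\emptyset\quad(|S|\le k). \tag{12}$$

The limits below are taken along any sequence of instances that satisfy (12) and $e^*\to w$.

**Proof of Theorem 3b and 3c:** Restrict all $C_S$ to the range of $C_\emptyset$. We claim that in the limit each greedy step multiplies the largest eigenvalue by $q$ and leaves the others unchanged.

Suppose this holds for $i$ steps. The spectrum of the current matrix $C$ then tends to a positive vector $\nu$ whose product is $q^i\det C_\emptyset$. For the next step, (12) gives

$$z^TC^{-1}z=1-\frac{\det(C-zz^T)}{\det C}\le1-q+o(1).$$

Together with (9), this shows that every limit point $(C,z)$ satisfies

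$$\|z\|^2\ge(1-q)\nu_1\ge\nu_1\,z^TC^{-1}z\ge\|z\|^2.$$

Equality holds throughout. So $z$ is a top eigenvector with $\|z\|^2=(1-q)\nu_1$, which proves the claim.

The limiting error is thus the value of an integer $k$-allocation, and is at least $g$. Part a gives the reverse inequality. For $p$ orthonormal target columns and $k=p+b$, where $0\le b\le p$, we have

$$w=pq^{1+b/p},\qquad g=q(p-b+bq).$$

The supremum of these ratios $g/w$ is $\Phi(q)$. Part c follows from part a, Lemma 4 and Theorem 2, because $q_+\to1$. ■

These proofs use the greedy rule only through (9). They therefore also apply to SOMP with the rule of maximizing $\|Y_S^Tx\|_2$.

**Proof of Theorem 4b:** All eigenvalues are at most 1, so a subset of size $j$ has $h\le\rho(k-j)+j$. For $j<k(q-\rho)/(1-\rho)$ this is smaller than $kq$. Every selection of size $k$ has $h\ge e^*=kq-o(1)$.

Suppose that a subset of such a size $j$ is never expanded. The first unexpanded node on a path from the root to it is then in the fringe at termination. Its value is smaller than that of the returned node, which is a contradiction. ■

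**Proof of Theorem 4c:** In (4) we have $\theta=q^{1-2b/k}<1$, which gives the value of $e^*$.

For $0\le i\le b$ let $\nu^i$ consist of $b-i$ copies of $q^{-2}$, then $i$ copies of $q^{-1}$, then $k-b$ ones. Put $F_i=h_{k-i}(\nu^i)$. Since $\rho\ge q$,

$$F_{i+1}-F_i=(1-\rho)-\rho(1-q)q^{-2}<0.$$

Let $S$ have size $i<b$ and spectrum tending to $\nu^i$. We need two facts about its children.

*(i) Some child has $h\le F_{i+1}+o(1)$.* Apply Lemma 1 with $v=a_1$ and the diagonal matrix $M$ that has $\rho$ in its first $k-i-1$ positions and 1 elsewhere.

*(ii) The spectrum of any such child tends to $\nu^{i+1}$.* Write a limit point of its spectrum as $\mu_j=y_j\nu_j^{i+1}$. By interlacing, $y_k\le1$, and $y_j=1$ outside $J\cup\{k\}$, where $J=\{b-i,b\}$. By (12), $\prod_jy_j\ge1$. Hence

$$0\ge h_{k-i-1}(\mu)-F_{i+1}=\frac\rho q\sum_{j\in J}(y_j-1)+(y_k-1)\ge\frac\rho q\sum_j(y_j-1).$$

The arithmetic-geometric mean inequality forces $y_j=1$ for all $j$.

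Since the $F_i$ decrease strictly, the first nodes picked form a path $S_0,\dots,S_b$ whose spectra tend to $\nu^0,\dots,\nu^b$. When $S_{b-1}$ is picked, all other fringe nodes have $h\ge F_{b-1}-o(1)$.

By (10) and (12) there is a path from $S_b$ to a selection of size $k$ along which $h\le F_b+o(1)$. From the expansion of $S_{b-1}$ until termination, some node of this path is in the fringe. So every node picked after $S_{b-1}$ has $h\le F_b+o(1)$, and none of the older fringe nodes is ever picked. The returned selection therefore contains a child of $S_{b-1}$ to which (ii) applies.

That selection adds $k-b$ columns to this child. By interlacing, its $b$ largest eigenvalues have a geometric mean $y\ge1-o(1)$. By (12), the product of all its eigenvalues is at least $(1-o(1))q^{k-2b}$. Its error is thus at least

$$by+(k-b)\big(q^{k-2b}y^{-b}\big)^{1/(k-b)}-o(1).$$

This expression is increasing for $y\ge1$, which gives the stated bound. ■

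## 7 Concluding remarks

The three interpolations between $l$ and $u$ correspond to three ways of dividing $k$ columns among the eigenvalues. The weighted heuristic at $\rho=q$ gives one column to each of the top $k$. The greedy algorithm finds the best division into whole columns. Lemma 2 shows that the best fractional division is also attainable, in every dictionary with $q(X)\le q$, and Theorem 1 shows that no better guarantee is possible.

The function $w$ is an upper bound, so it does not replace $l$ as a certificate of optimality. For Gaussian dictionaries its asymptotic advantage over greedy selection appears only at exponential size, which is the size of implicit dictionaries such as the integer vectors of Section 4. We have not evaluated it on real data. Theorem 1 holds for all $k$, but we have not determined the optimal error in a Gaussian dictionary when $k$ is proportional to $m$.

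## References

Anderson, T. W. 2003. *An Introduction to Multivariate Statistical Analysis*. Wiley, third edition.

Bhatia, R. 1997. *Matrix Analysis*. Springer.

Gersho, A.; and Gray, R. M. 1992. *Vector Quantization and Signal Compression*. Kluwer.

Jeong, H.; and Kim, Y.-H. 2009. Sparse Linear Representation. arXiv:0905.1990.

Jiang, Y.; Hager, W. W.; and Li, J. 2005. The geometric mean decomposition. *Linear Algebra and its Applications* 396: 373–384.

Lutoborski, A.; and Temlyakov, V. N. 2003. Vector greedy algorithms. *Journal of Complexity* 19(4): 458–473.

Mallat, S.; and Zhang, Z. 1993. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing* 41(12): 3397–3415.

Maung, C.; and Schweitzer, H. 2015. Improved Greedy Algorithms for Sparse Approximation of a Matrix in terms of Another Matrix. *IEEE Transactions on Knowledge and Data Engineering* 27(3): 769–780.

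Saha, R.; Srivastava, V.; and Pilanci, M. 2023. Matrix Compression via Randomized Low Rank and Low Precision Factorization. In *NeurIPS*. arXiv:2310.11028.

Tropp, J. A.; Gilbert, A. C.; and Strauss, M. J. 2006. Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit. *Signal Processing* 86(3): 572–588.

Venkataramanan, R.; Sarkar, T.; and Tatikonda, S. 2014. Lossy Compression via Sparse Linear Regression: Computationally Efficient Encoding and Decoding. *IEEE Transactions on Information Theory* 60(6). arXiv:1212.1707.

Wan, G.; and Schweitzer, H. 2021. Heuristic Search for Approximating One Matrix in Terms of Another Matrix. In *IJCAI*, 1600–1606.

Weng, C.-C.; Chen, C.-Y.; and Vaidyanathan, P. P. 2010. Generalized Triangular Decomposition in Transform Coding. *IEEE Transactions on Signal Processing* 58(2).
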